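# Low-Rank Solutions and Iterates along the Pareto Curve of Incoherent Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-finding methods for nuclear-norm minimization scale to large problems only if their intermediate matrices have low rank. We consider a $\mu$-incoherent $n\times n$ matrix of rank $r$ with arbitrary singular values, of which on average at least $C(\mu rn+\mu^2r^4)\log^6 n$ uniformly random entries are observed. We prove that, with high probability, every point of the Pareto curve is attained by a unique matrix, and that this matrix has rank at most $r$. A safeguarded projected-gradient method reaches any such point from zero, with an error bound that halves at each step, and never needs more than $r$ singular triplets. The sample size is optimal up to logarithmic factors when $\mu r^3\le n$. For bounded, symmetric, i.i.d. noise, the results hold on the curve down to an explicit noise floor.

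**Key words.** matrix completion, nuclear norm, Pareto curve, projected gradient, root-finding, moment method

**AMS subject classifications.** 15A83, 60B20, 65K05, 90C25

## 1. Introduction

A standard way to estimate a low-rank matrix from entries $B_{ij}$, $(i,j)\in\Omega$, is to solve
$$\underset{X}{\text{minimize}}\quad\|X\|_*\quad\text{subject to}\quad\|P_\Omega(X-B)\|_F\le\sigma, \tag{$P_\sigma$}$$
where $\|\cdot\|_*$ is the nuclear norm and $P_\Omega$ sets the entries outside $\Omega$ to zero. Van den Berg and Friedlander [3] treat this problem by applying Newton's method to the equation $\phi(\tau)=\sigma$, where
$$\phi(\tau):=\min_X\ \{\|P_\Omega(X-B)\|_F \mid \|X\|_*\le\tau\} \tag{$L_\tau$}$$
defines the Pareto curve. They evaluate $\phi$ by projected gradients. They trace the poor scaling of their matrix-completion solver to the full singular value decomposition (SVD) in each projection, and remark that a few singular values should suffice [3, §8.4].

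Low rank of the unknown matrix does not by itself justify this remark. Root finding visits the solutions of $(L_\tau)$ for data-dependent values of $\tau$, and approaches each of them through further iterates. In this paper we give conditions under which none of these matrices needs a higher rank than the unknown one.

**1.1. Sampling model.** Let $M\in\mathbb R^{n_1\times n_2}$ be a fixed matrix of rank $r\ge1$, and put $N=n_1+n_2$. We write $\|\cdot\|$ for the spectral norm and $s_i(\cdot)$ for the singular values. The following is in force throughout, with $C_0$ a sufficiently large absolute constant.

ASSUMPTION 1.1.
*(a) The rows of the two $r$-column matrices of singular vectors of $M$ have squared length at most $\rho$.*

*(b) Each entry belongs to $\Omega$ independently with probability*
$$p\ge\rho\Lambda,\qquad\text{where}\quad \Lambda:=C_0(1+\rho r^2)\log^6N .$$

*(c) $B=M+Z$, where the entries of $Z$ are i.i.d., symmetrically distributed, bounded by $\nu\ge0$, and independent of $\Omega$.*

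For square matrices it is customary to write $\rho=\mu r/n$. Part (b) then asks for order $(\mu rn+\mu^2r^4)\log^6n$ entries, whereas order $\mu rn\log n$ are needed in general just to identify $M$ [7]. Nothing is assumed about the singular values of $M$. The noise floor is
$$\lambda_*:=16\nu\sqrt{N\Lambda/p}.$$

**1.2. Approach.** Let $S_\lambda$ denote soft thresholding of singular values at level $\lambda$, and let
$$G(X):=X+p^{-1}P_\Omega(B-X)$$
be the gradient step. Projection onto a nuclear-norm ball is thresholding at a suitable level [3, Theorem 8.1]. Algorithm 1 adds one safeguard: the level may at most be halved in each step.

> **Algorithm 1:** *Safeguarded projected gradient for $(L_\tau)$*
>
> **Input:** $P_\Omega(B)$, $p$, $\tau>0$, and any $\lambda_0\ge\|M\|$
>
> $X_0\leftarrow0$
>
> **for** $t=1,2,\dots$ **do**
>
> $\quad Y_t\leftarrow G(X_{t-1})$
>
> $\quad \lambda_t\leftarrow\min\{\lambda\ge\lambda_{t-1}/2 \mid \|S_\lambda(Y_t)\|_*\le\tau\}$
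>
> $\quad X_t\leftarrow S_{\lambda_t}(Y_t)$

Step $t$ uses only those singular triplets of $Y_t$ whose values exceed $\lambda_{t-1}/2$. The rank is neither an input nor a constraint.

We prove that, with probability at least $1-N^{-10}$, there is a radius $\tau_*$ with
$$\tau_*\ge\|M\|_*-2r\lambda_*,\qquad \phi(\tau_*)^2\le\|P_\Omega(Z)\|_F^2+3pr\lambda_*^2, \tag{1.1}$$
such that the following hold simultaneously for all $\tau\in(0,\tau_*]$.

1. Problem $(L_\tau)$ has a unique solution $X_\tau$, and $\operatorname{rank}X_\tau\le r$ (Theorem 5.1).
2. Each step of Algorithm 1 uses at most $r$ singular triplets, and $\|X_t-X_\tau\|_F\le4\sqrt r\,\lambda_02^{-t}$ (Theorem 6.1).

Without noise, $\phi(\tau_*)=0$ and the entire curve is covered. It follows that $(P_\sigma)$, for any $\sigma\ge\phi(\tau_*)$, can be solved with a polylogarithmic number of partial SVDs (Corollary 6.2). When $r$ is known, each costs $O(r(|\Omega|+Nr))$ operations up to logarithmic factors (section 6.3).

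The difficulty is that the iterates depend on $\Omega$, and that $S_\lambda$ is not differentiable where a singular value crosses the threshold. We approximate the iterates by polynomials in the sampling pattern, whose coefficients are $2r\times2r$ matrices that absorb all of the nonsmoothness. These coefficients are random, but they follow a deterministic contraction up to small errors. They therefore lie in the convex hull of a small set that can be fixed in advance, and a moment bound applies.

**1.3. Related work.** Exact recovery concerns the end point $\sigma=0$. It was developed in [6, 7, 8] and is now known with the optimal order $\mu rn\log n$ of entries [13, 23]. We do not improve on that. For interior points, the closest result is that of Chen, Chi, Fan, Ma, and Yan [9]. For a penalty tuned to the noise, they show that the solution is very close to a rank-$r$ matrix. They require order $\kappa^4\mu^2r^2n\log^3n$ entries, where $\kappa=s_1(M)/s_r(M)$, and noise that is small relative to $s_r(M)$. We know of no published bound of $r$ on the rank along the whole curve.

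Low rank of thresholding iterates has long been observed and exploited [4, 18, 19], and [17] gives a recent root-finding solver. We take the idea of keeping iterates sparse by lowering the threshold geometrically from Xiao and Zhang [22]. Eghbali and Fazel [11] extend it to the nuclear norm under a restricted isometry property, which entry sampling does not have. Garber [12] shows that low-rank projections are exact near a solution at which the gradient has a spectral gap. Agarwal, Negahban, and Wainwright [1] prove linear convergence up to statistical precision, using an additional entrywise constraint.

Nonconvex methods keep the rank small by construction [10, 14, 15], and have recently reached near-optimal sample sizes [5]. Their target is $M$, rather than the solution of $(P_\sigma)$ for a given $\sigma$.

The moment method was brought to matrix completion by Candès and Tao [7]. Lemma 2.1 adapts the operator interpretation of graph sums due to Mingo and Speicher [20].

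**1.4. Outline.** Section 2 bounds polynomials in the sampling pattern, and section 3 expands one thresholding step. Section 4 combines the two. Sections 5 and 6 treat the Pareto curve and the algorithm.

The letter $C$ denotes absolute constants that may change from line to line. We use the parameters
$$d=2r,\qquad L=\lceil20\log_2N\rceil,\qquad \delta_0=\frac{c}{Ld},\qquad \eta=\frac{c'}{L(1+r\sqrt\rho)} .$$
First $c$ is chosen small, then $c'$ small, and then $C_0$ large. Since $\rho N\ge d$, Assumption 1.1 gives $1/p\le1/\rho\le N$, and it forces $N$ to be as large as we wish.

## 2. Polynomials in the sampling pattern

**2.1. Symmetric form.** In the proofs we identify an $n_1\times n_2$ matrix $X$ with its dilation $\begin{bmatrix}0&X\\X^T&0\end{bmatrix}$. This preserves spectral norms, doubles inner products, and turns $S_\lambda$ into soft thresholding of eigenvalues, which defines $S_\lambda$ on all symmetric matrices. Ranks and nuclear norms always refer to the undilated matrices. We have
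$$M=U\Sigma U^T,$$
where $\Sigma$ is diagonal and invertible, and $U\in\mathbb R^{N\times d}$ has orthonormal columns and rows of squared length at most $\rho$.

A *kernel* is an $N\times N$ matrix $A_1A_2^T$ whose two factors have spectral norm at most one and rows of squared length at most $\rho$. Examples are $\rho e_ie_j^T$, and $UDU^T$ with $\|D\|\le1$.

We also need a symmetric kernel $K_0$ whose entries have a common modulus of at least $\frac14\sqrt{\rho/N}$. Choose a power of two $h\in(\rho N/4,\rho N/2]$, and divide the indices into $h$ groups of size at most $2N/h$. Let $A$ be $\sqrt{h/(2N)}$ times the membership matrix of the groups. Then $K_0=AOA^T$ has the required property when $O$ is the orthogonal Sylvester–Hadamard matrix of order $h$.

Let $\xi$ and $\xi'$ be the dilations of the matrices with entries
$$\frac{1_\Omega(i,j)}p-1\qquad\text{and}\qquad\frac{4\cdot1_\Omega(i,j)Z_{ij}}{p\lambda_*K_0(i,n_1+j)},$$
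with $\xi'=0$ if $\nu=0$. Let $\mathcal H$ and $\mathcal H'$ multiply an $N\times N$ matrix entrywise by $\xi$ and $\xi'$. Then
$$G(X)=M+\mathcal H(M-X)+\tfrac14\lambda_*\mathcal H'(K_0). \tag{2.1}$$
For the Frobenius inner product, $\mathcal H$ is self-adjoint and has norm at most $N$.

By symmetry of the noise, the pairs $(\xi_{ij},\xi'_{ij})$ in the upper off-diagonal block are i.i.d. and centered. The variable $\xi'_{ij}$ vanishes off $\Omega$ and is bounded by $(p\rho\Lambda)^{-1/2}$. Using $p\ge\rho\Lambda$, we obtain
$$\mathbb E|\xi_{ij}|^m\le(\rho\Lambda)^{1-m},\qquad\mathbb E|\xi'_{ij}|^m\le(\rho\Lambda)^{1-m}\qquad(m\ge2). \tag{2.2}$$

**2.2. Sums over graphs.** The next lemma shows that each independent cycle in a graph of kernels contributes a factor $\rho$.

LEMMA 2.1. *Let $\Gamma$ be a connected multigraph without bridges, loops allowed, with $a$ edges and $v$ vertices. Attach a kernel $K_f$ to each edge $f=(u,w)$, and a function $g_u:\{1,\dots,N\}\to[-1,1]$ to each vertex. Fix the label of one vertex, the root. Then the sum over the labels of the other vertices satisfies*
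$$\Big|\sum\prod_ug_u(i_u)\prod_{f=(u,w)}K_f(i_u,i_w)\Big|\le\rho^{a-v+1}.$$

*Proof.* We use induction on $a$. The claim is clear for a single loop. Suppose that $\Gamma$ is the union of two connected subgraphs that each have an edge and share exactly one vertex $u$. Both are bridgeless. Let the root lie in the first, and apply the claim to the second, rooted at $u$. After division by its bound, the result can be absorbed into $g_u$. The exponent $a-v+1$ is additive, so this case follows.

Otherwise $\Gamma$ has no loop and no cut vertex. Its vertices can then be ordered so that the root is first, a neighbor of the root is last, and every other vertex has both an earlier and a later neighbor [16]. Direct all edges forward, except for one edge leading from the last vertex back to the root. Every vertex now has incoming and outgoing edges.

Write each $K_f(i,j)$ as the inner product of rows of its two factors. At a vertex $u$, let $A_{\rm in}$ be the matrix whose $i$th row is the tensor product of the $i$th rows of the factors at the incoming edges. Define $A_{\rm out}$ likewise. Schur's inequality $\|P\circ Q\|\le\|Q\|\max_iP_{ii}$ for positive semidefinite matrices shows that such a product of $m$ factors has norm at most $\rho^{(m-1)/2}$. Hence
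$$\|A_{\rm out}^T\operatorname{diag}(g_u)A_{\rm in}\|\le\rho^{\deg(u)/2-1}.$$
The sum is obtained by starting from the tensor product of the root's outgoing rows, applying these operators in order (each tensored with an identity), and pairing with the root's incoming row. The root contributes at most $\rho^{\deg(\text{root})/2}$, and the product of all the bounds is $\rho^{a-v+1}$. ∎

**2.3. Moments.** A *tree* is, recursively, an expression
$$\mathcal H(T_1\cdots T_a\,K\,T_{a+1}\cdots T_m),\qquad0\le a\le m,$$
or the same expression with $\mathcal H'$ outermost, where $K$ is a kernel and the $T_i$ are trees. A *word* is a nonempty product of trees. Its *degree* $k$ is the number of its kernels, which equals the number of occurrences of $\mathcal H$ and $\mathcal H'$.

Apart from the choice of kernels, a word is a string of length $3k$ over four symbols, so there are at most $64^k$ shapes. A word is linear in each kernel. We write $\overline W$ for its expectation with the kernels held fixed.

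LEMMA 2.2. *Let $W$ be a word of degree $k$ with deterministic kernels. Let $q$ be a positive integer with $\ell:=2qk\le\Lambda$. Then*
$$\mathbb E\|W\|^{2q}\le N(64\ell/\Lambda)^{\ell/2},\qquad\mathbb E\|U^T(W-\overline W)U\|^{2q}\le N\rho^q(64\ell/\Lambda)^{\ell/2}.$$

*Proof.* An entry of $W$ is a sum over labelings of a path whose $k$ edges carry the kernels. Each $\mathcal H$ or $\mathcal H'$ contributes a factor $\xi$ or $\xi'$ on a chord that joins the ends of its subpath. By induction, the chords connect all vertices of the path. Thus $\operatorname{tr}(WW^T)^q$ is a sum over labelings of a cycle with $\ell$ edges, whose vertices are connected by $\ell$ chords.

For each chord, decide which end carries a row index of $M$ and which a column index. There are $2^\ell$ choices. Expand the expectation in joint cumulants, indexed by partitions of the chords. A block contributes only if it has $m\ge2$ chords that all carry the same entry. In that case its cumulant does not depend on the entry, and by (2.2) and Hölder's inequality it is at most $2^m(m-1)!\,(\rho\Lambda)^{1-m}$ in modulus. Here $2^m(m-1)!$ bounds the number of cyclically ordered partitions of $m$ objects.

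Fix a partition with $b\le\ell/2$ blocks. Identify the row ends within each block, and likewise the column ends. The quotient of the cycle is connected and bridgeless. Its vertices are connected by $b$ chords, so it has at most $b+1$ vertices. By Lemma 2.1, with the $g_u$ restricting labels to rows or columns, the sum over labelings is at most $N\rho^{\ell-b}$ in modulus.

Summing $\prod(m-1)!$ over the partitions with $b$ blocks counts permutations with $b$ cycles, of which there are at most $\binom\ell b\ell^{\ell-b}$. Therefore
$$\mathbb E\operatorname{tr}(WW^T)^q\le4^\ell N\sum_{b\le\ell/2}\binom\ell b(\ell/\Lambda)^{\ell-b}\le N(64\ell/\Lambda)^{\ell/2}.$$

For the second bound, the cycle has $2q$ further edges, which carry $UU^T$ and separate the $2q$ copies of the word. By inclusion–exclusion, centering removes exactly those partitions in which some copy shares no block with another copy. After identification the chords thus form at most $q$ components, and there are at most $b+q$ vertices. Lemma 2.1 now gives $N\rho^{\ell-b+q}$, and the rest is unchanged. ∎

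COROLLARY 2.3. *Every word of degree $k\le2L^2$ satisfies $\|\overline W\|\le\eta^k$. Let $\mathcal K$ be a deterministic set of at most $\exp(CL^2)$ kernels. With probability at least $1-N^{-10}$, all words of degree $k\le2L^2$ with kernels in $\operatorname{conv}(\pm\mathcal K)$ satisfy*
$$\|W\|\le\eta^k,\qquad\|U^T(W-\overline W)U\|\le\sqrt\rho\,\eta^k. \tag{2.3}$$

*Proof.* Take $q$ to be a large multiple of $L^2$, so that $\ell=O(L^4)$. For large $C_0$ we have $64\ell/\Lambda\le\eta^2/4$. Jensen's inequality gives the first claim. By Markov's inequality, a given word violates (2.3) with probability at most $2N4^{-qk}$. Sum this over the at most $(64|\mathcal K|)^k$ words of each degree, and pass to the convex hull by multilinearity. ∎

## 3. Expansion of the thresholding step

Let $\operatorname{clip}(Y)=Y-S_1(Y)$. We expand this function in powers of a small perturbation $E$. The coefficients depend on $E$ as well, but only through the $d\times d$ matrices $U^TE^mU$. In this section $\Sigma$ and $\Sigma'$ are arbitrary invertible diagonal matrices.

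LEMMA 3.1. *For symmetric $E$ with $\|E\|\le1/8$ there are symmetric $d\times d$ matrices $C_m(\Sigma,E)$, $m\ge0$, with the following properties.*

*(a) $\|C_m\|\le c_1$ for an absolute constant $c_1$, and*
$$\operatorname{clip}(U\Sigma U^T+E)-E=\sum_{a,b\ge0}E^aUC_{a+b}U^TE^b.$$

*(b) Let $\|E'\|\le 1/8$ and $0<\delta\le1/2$. Suppose that $\|\arctan\Sigma-\arctan\Sigma'\|\le\delta^2$ and that $\|U^T(E^m-E'^m)U\|\le4^{-m}\delta$ for all $m\ge1$. Then, for all $m$,*
$$\|C_m(\Sigma,E)-C_m(\Sigma',E')\|\le C\delta\log(1/\delta).$$

*Proof.* Put $Y=U\Sigma U^T+E$. For $y=\operatorname{Im}z>0$ and $|z|>1$, define
$$R=(z-E)^{-1},\qquad J=\Sigma+\Sigma U^T(z-Y)^{-1}U\Sigma,\qquad F(z)=J/z^2 .$$
The resolvent identity gives
$$(z-Y)^{-1}=R+RUJU^TR,\qquad J^{-1}=\Sigma^{-1}-U^TRU. \tag{3.1}$$
Solving the first equation for $UJU^T$ shows that $\|F\|\le C/y$.

We record how $F$ depends on its arguments. If only $E$ changes, then $J-J'=JU^T(R-R')UJ'$. The power series of $R$ gives $\|U^T(R-R')U\|\le\delta/|z|^2$, and so
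$$\|F-F'\|\le C\delta/y^2. \tag{3.2}$$
If only $\Sigma$ changes, write $M_1=U\Sigma U^T$ and $M_2=U\Sigma'U^T$, with $\imath=\sqrt{-1}$. Then
$$M_1-M_2=(\imath-M_1)\big[(\imath-M_1)^{-1}-(\imath-M_2)^{-1}\big](\imath-M_2).$$
The bracket has norm at most $\delta^2$, and $\|(z-Y)^{-1}(\imath-M_1)\|\le C|z|/y$. The resolvents of $Y$ and $Y'$ therefore differ by at most $C\delta^2|z|^2/y^2$, and (3.1) gives
$$\|F-F'\|\le C\delta^2|z|^2/y^2. \tag{3.3}$$

With imaginary parts taken entrywise, define
$$\mathcal I[f]=\frac1\pi\int_0^\infty y\operatorname{Im}\big[f(-1+\imath y)-f(1+\imath y)\big]\,dy .$$
For real $\theta$, direct integration gives $\mathcal I[(z-\theta)^{-1}]=(|\theta+1|-|\theta-1|)/2=\operatorname{clip}(\theta)$. Set
$$C_m=\mathcal I[z^{-m}F].$$
Since $\operatorname{clip}(E)=E$, the identity in (a) follows from (3.1) by expanding $R$. The estimates below justify termwise integration.

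Write $F=F^0+F^1$, where $F^0=(z-\Sigma)^{-1}-z^{-1}$ is the value of $F$ at $E=0$. By partial fractions, $\mathcal I[z^{-m}F^0]$ equals $\operatorname{clip}(\Sigma)$ for $m=0$, and $\Sigma^{-m}(\operatorname{clip}(\Sigma)-\Sigma)$ for $m\ge1$. These scalar functions are bounded by one and are 2-Lipschitz in $\arctan\Sigma$.

Comparing $E$ with $0$ as in (3.2) gives $\|F^1\|\le C\min\{y^{-1},y^{-2}\}$. For $y\ge4$, Cauchy's estimate shows that
$$y\,\|f(-1+\imath y)-f(1+\imath y)\|\le C\sup\{\|f(z)\| \mid y/2\le\operatorname{Im}z\le2y,\ |\operatorname{Re}z|\le y\}.$$
Hence $\|\mathcal I[z^{-m}F^1]\|\le C$, which completes (a). The same estimate gives absolute convergence for $F^0$, uniformly in $m$, because $F^0=O(|z|^{-2})$ at infinity.

In the setting of (b), the same bounds together with (3.2) and (3.3) show that $\mathcal I[z^{-m}F^1]$ changes by at most
$$C\int_0^4\min\{1,\delta/y\}\,dy+C\int_4^\infty\big(\delta y^{-2}+\min\{\delta^2,y^{-2}\}\big)\,dy\le C\delta\log(1/\delta).\qquad∎$$

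## 4. Thresholding sequences

Call a finite or infinite sequence of thresholds *admissible* if
$$\lambda_0\ge\|M\|,\qquad\lambda_t\ge\max\{\lambda_{t-1}/2,\ \lambda_*/4\}\quad(t\ge1).$$
We analyze the iteration $X_t=S_{\lambda_t}(G(X_{t-1}))$, started at $X_0=0$, for all admissible sequences at once. The thresholds may therefore depend on the data.

**4.1. A polynomial model.** For $t\ge1$ let $\omega_t=\lambda_{t-1}/\lambda_t\le2$ and $\beta_t=\lambda_*/(4\lambda_t)\le1$. For $t\le0$ let $\lambda_t=\lambda_0$, $\omega_t=\beta_t=0$, and $E_t=0$. If $X_{t-1}=S_{\lambda_{t-1}}(M+\lambda_{t-1}E_{t-1})$ and $\|E_{t-1}\|\le1/8$, then (2.1) and Lemma 3.1 give
$$\frac{G(X_{t-1})-M}{\lambda_t}=\beta_t\mathcal H'(K_0)+\mathcal H\Big(\sum_{a,b\ge0}E_{t-1}^aUD_{t,a+b}U^TE_{t-1}^b\Big), \tag{4.1}$$
where $D_{t,m}=\omega_tC_m(\Sigma/\lambda_{t-1},E_{t-1})$. We call $h_t=(\beta_t,D_{t,0},\dots,D_{t,L-1})$ the *coefficients* at time $t$, and measure them by the largest norm of a component.

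Given coefficients, we sort (4.1) by degree. For $1\le k\le L$ define
$$\Phi_t^{(k)}=1_{\{k=1\}}\beta_t\mathcal H'(K_0)+\sum\mathcal H\big(\Phi_{t-1}^{(k_1)}\cdots\Phi_{t-1}^{(k_a)}\,UD_{t,m}U^T\,\Phi_{t-1}^{(k_{a+1})}\cdots\Phi_{t-1}^{(k_m)}\big),$$
where the sum is over $0\le a\le m$ and positive $k_i$ with $k_1+\dots+k_m=k-1$. Put $\Phi_t=\sum_{k\le L}\Phi_t^{(k)}$.

Each $\Phi_t^{(k)}$ is symmetric. For $m\le L$, the power $\Phi_t^m$ is a sum of words of distinct shapes, with degrees $k$ between $m$ and $L^2$ and scalar factors at most $C^k$. A word of degree $k$ involves only $h_t,\dots,h_{t-k+1}$. The matrix
$$g_{t,m}:=U^T\,\overline{\Phi_t^m}\,U$$
is a deterministic function of the coefficients.

**4.2. Covering the coefficients.** An *orbit* is a sequence $(\lambda_t,E_t)_{t\le T}$ with admissible thresholds and symmetric $E_t$, zero for $t\le 0$, such that $\|E_t\|\le1/8$ and
$$\|U^TE_t^mU-g_{t,m}\|\le4^{-m}\delta_0\qquad(t\le T,\ 1\le m\le L). \tag{4.2}$$
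Here $g_{t,m}$ is computed from the coefficients of the sequence itself. This definition does not involve the realized $\Omega$ or $Z$.

LEMMA 4.1. *There is a deterministic set $\mathcal K$ of at most $\exp(CL^2)$ kernels, containing $K_0$, $UU^T$, and all $\rho e_ie_j^T$, such that every orbit satisfies*
$$UC_m(\Sigma/\lambda_T,E_T)U^T\in(c_1+2)\operatorname{conv}(\pm\mathcal K)\qquad(m<L).$$

*Proof.* Classify orbits by recording $\omega_t$, $\beta_t$, and $\arctan(\Sigma/\lambda_t)$ on a grid of width $4^{-L}$, for $T-L\le t\le T$. Each entry of $\arctan(\Sigma/\lambda)$ is monotone in $\lambda$, so this matrix visits at most $Cd4^L$ grid cells. There are thus at most $\exp(CL^2)$ classes.

Take two orbits in one class and align their final times. For $0\le j\le L$, let $a_j$ be the largest distance between their matrices $C_m$ at time $T-j$. For $j>L$, let $a_j$ be a large absolute constant. For every $j\ge0$, their coefficients at time $T-j$ differ by at most $2a_{j+1}+C4^{-L}$.

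Change the kernels of a word one at a time and use $\|\overline W\|\le\eta^k$. For $m\le L$ this gives
$$4^m\|g_{T-j,m}-g'_{T-j,m}\|\le\sum_{k\ge1}(C\eta)^k\Big(4^{-L}+\max_{1\le i\le k}a_{j+i}\Big)\le C\eta\Big(4^{-L}+\max_{i\ge1}4^{-i}a_{j+i}\Big).$$
For $m>L$ we have $4^m\|E^m-E'^m\|\le2^{-L}$. By (4.2), Lemma 3.1(b) therefore applies at time $T-j$, for $j\le L$, with
$$\delta=2\delta_0+2^{1-L}+C\eta\max_{i\ge1}4^{-i}a_{j+i}.$$
Since $\log(1/\delta)\le L$ and $L\eta\le c'$, we obtain
$$a_j\le\alpha+\max_{i\ge1}4^{-i}a_{j+i},\qquad\alpha:=CL(\delta_0+2^{-L}).$$
Downward induction yields $a_j\le2\alpha+C4^{j-L}$. In particular $a_0\le1/d$ when $c$ is small.

Choose one orbit from each class, and put its kernels $UC_mU^T/c_1$, $m<L$, into $\mathcal K$. It remains to cover a real $d\times d$ matrix $D$ with $\|D\|\le1/d$. The $d^2$ products $V$ of a cyclic shift and a diagonal Fourier modulation are unitary and mutually orthogonal. In the expansion $D=\sum c_VV$ we have $\sum|c_V|^2=\|D\|_F^2/d\le d^{-2}$, and so $\sum|c_V|\le1$. Add the kernels $U(\operatorname{Re}V)U^T$ and $U(\operatorname{Im}V)U^T$ to $\mathcal K$. Then $UDU^T\in2\operatorname{conv}(\pm\mathcal K)$. Finally, add the kernels named in the statement. ∎

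**From now on we work on the event of Corollary 2.3 for this set $\mathcal K$.** Its probability is at least $1-N^{-10}$.

The *weight* of a linear combination of words with kernels in $\operatorname{conv}(\pm\mathcal K)$ is the sum of $|\text{scalar factor}|\cdot\eta^{\text{degree}}$ over its terms. Weight is submultiplicative, and it bounds the norm when all degrees are at most $2L^2$.

LEMMA 4.2. *For any admissible thresholds, define $\tilde E_t=\Phi_t$ recursively, with coefficients computed from the earlier $\tilde E_s$. This is well defined, $\Phi_t^{(k)}$ has weight at most $(C\eta)^k$, and $\|\tilde E_t\|\le1/16$. Moreover, $\tilde X_t:=S_{\lambda_t}(M+\lambda_t\tilde E_t)$ satisfies*
$$\|G(\tilde X_{t-1})-M-\lambda_t\tilde E_t\|_F\le N^{-18}\lambda_t\qquad(t\ge1). \tag{4.3}$$

*Proof.* We show by induction that the sequence is an orbit. This is clear up to time zero. If it holds up to time $t-1$, then Lemma 4.1 applies to all earlier times, and gives the weight bound for $\Phi_t^{(k)}$. Hence $\|\tilde E_t\|\le C\eta\le1/16$. The second inequality in (2.3) gives, for $m\le L$,
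$$4^m\|U^T\tilde E_t^mU-g_{t,m}\|\le\sqrt\rho\sum_{k\ge m}(C\eta)^k\le C\eta\sqrt\rho\le\delta_0 .$$
This is (4.2).

Now substitute $\tilde E_{t-1}=\sum_{k\le L}\Phi_{t-1}^{(k)}$ into (4.1). The terms inside $\mathcal H$ of degree below $L$ reproduce $\Phi_t$. Bounding each factor by its norm, those of degree $k\ge L$ sum to at most $(C\eta)^k$, and all of them together to at most $2^{-L}\le N^{-20}$. Passing to the Frobenius norm and applying $\mathcal H$ costs at most $N^{3/2}$. ∎

**4.3. Restricted isometry.** The matrices $\tilde E_t$ of Lemma 4.2 are called *model matrices*. For $\|E\|\le1/8$ put
$$Q(E)=\sum_{a\ge0}4^aE^aUU^TE^a.$$
A symmetric matrix is *regular* if the orthogonal projector onto its range is $\preceq2Q(E)$, for some symmetric $E$ within Frobenius distance $N^{-10}$ of a model matrix.

For such an $E$ and any $\lambda>0$, let $V$ hold orthonormal eigenvectors of $M/\lambda+E$ for the eigenvalues $\Theta$ of modulus at least one. Then $V-EV\Theta^{-1}$ has its range in that of $U$, so it equals $UA$ with $\|A\|\le9/8$. Iterating gives $V=\sum_aE^aUA\Theta^{-a}$. By the Cauchy–Schwarz inequality,
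$$VV^T\preceq(9/8)^2(4/3)\,Q(E)\preceq2Q(E). \tag{4.4}$$
Thus every symmetric matrix with range in that of $V$ is regular. So is every symmetric matrix with range in that of $U$, because $Q(0)=UU^T$.

LEMMA 4.3. *If $\Delta$ and $\Delta'$ are each a difference of two regular matrices, then*
$$|\langle\Delta,\mathcal H(\Delta')\rangle|\le\tfrac14\|\Delta\|_F\|\Delta'\|_F .$$

*Proof.* Let $Q$ be the sum of the four matrices $2Q(E)$ involved, and let $\mathcal Q(A)=QA+AQ$. This operator is positive semidefinite and has norm at most 32. If $\Delta=X_1-X_2$, with range projectors $P_1$ and $P_2$, then $\Delta=P_1\Delta+(I-P_1)\Delta P_2$. Hence, for every $A$,
$$|\langle\Delta,A\rangle|\le\|\Delta\|_F\big(\|P_1A\|_F^2+\|AP_2\|_F^2\big)^{1/2}\le\|\Delta\|_F\langle A,\mathcal Q(A)\rangle^{1/2}.$$
It follows that $\Delta$ is the image under $\mathcal Q^{1/2}$ of a matrix of no larger Frobenius norm. The same holds for $\Delta'$. It therefore suffices to show that the self-adjoint operator $\mathcal A=\mathcal Q^{1/2}\mathcal H\mathcal Q^{1/2}$ has norm at most $1/4$.

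In $Q$, replace each $E$ by its model matrix and discard the terms of degree above $L$. The resulting operator $\mathcal Q_0$ satisfies $\|\mathcal Q-\mathcal Q_0\|\le N^{-9}$. The map $\mathcal H\mathcal Q_0$ turns a tree into a combination of trees, with $UU^T$ as the new outer kernel. It raises the degree by at most $L+1$ and multiplies the weight by at most $C\eta$.

For $j\le L$, the matrix $(\mathcal H\mathcal Q_0)^j\mathcal H(\rho e_ae_b^T)$ therefore has norm at most $(C\eta)^j$. Expanding an arbitrary argument in the basis $e_ae_b^T$ gives
$$\|(\mathcal H\mathcal Q_0)^j\mathcal H\|\le N^3(C\eta)^j\qquad(0\le j\le L).$$
Now write $\mathcal Q=\mathcal Q_0+(\mathcal Q-\mathcal Q_0)$ in $(\mathcal H\mathcal Q)^L\mathcal H$, and apply this bound between successive occurrences of $\mathcal Q-\mathcal Q_0$. We find
$$\|\mathcal A\|^{L+1}\le32\,\|(\mathcal H\mathcal Q)^L\mathcal H\|\le32N^3(C\eta+N^{-6})^L\le4^{-L-1}.\qquad∎$$

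**4.4. The rank bound.** We now pass from the model to the actual iterates, allowing a small error in each step.

THEOREM 4.4. *Let $(\lambda_t)$ be admissible, $X_0=0$, and $X_t=S_{\lambda_t}(Y_t)$, where $Y_t\in\mathbb R^{n_1\times n_2}$ satisfies $\|Y_t-G(X_{t-1})\|_F\le N^{-20}\lambda_t$. Then, for all $t\ge1$, $X_t$ is regular and*
$$\|Y_t-M\|\le\lambda_t/8,\qquad\operatorname{rank}X_t\le r,\qquad\|X_t-M\|\le9\lambda_t/8 .$$

*Proof.* We prove by induction that $\Delta_t=X_t-\tilde X_t$ satisfies $\|\Delta_t\|_F\le N^{-15}\lambda_t$. At $t=0$ both matrices vanish. By (2.1) and (4.3),
$$Y_t-(M+\lambda_t\tilde E_t)=-\mathcal H(\Delta_{t-1})+R_t,\qquad\|R_t\|_F\le N^{-17}\lambda_t .$$
Consequently
$$\|(Y_t-M)/\lambda_t-\tilde E_t\|_F\le N^{-13}. \tag{4.5}$$
This gives $\|Y_t-M\|\le\lambda_t/8$, and (4.4) shows that $X_t$ and $\tilde X_t$ are regular. The map $S_{\lambda_t}$ is firmly nonexpansive, so Lemma 4.3 yields
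$$\|\Delta_t\|_F^2\le\langle\Delta_t,-\mathcal H(\Delta_{t-1})+R_t\rangle\le\|\Delta_t\|_F\big(\tfrac14\|\Delta_{t-1}\|_F+N^{-17}\lambda_t\big).$$
Since $\lambda_{t-1}\le2\lambda_t$, the induction closes. The remaining claims follow from $s_{r+1}(Y_t)\le\|Y_t-M\|$ and $\|X_t-Y_t\|\le\lambda_t$. ∎

**4.5. Origin of the factor $1+\rho r^2$.** The coefficients fluctuate by about $\eta\sqrt\rho$, while Lemma 4.1 covers perturbations of size about $1/d$. This is the only reason for the factor $1+\rho r^2$ in Assumption 1.1. When $\mu r^3\gg n$ it makes the sample size exceed the identifiability bound by more than logarithms, and we do not claim that it is necessary.

## 5. The Pareto curve

THEOREM 5.1. *There is a $\tau_*$ satisfying (1.1) such that, for every $\tau\in[0,\tau_*]$, problem $(L_\tau)$ has a unique solution $X_\tau$. This solution is regular and has rank at most $r$. For some $\lambda_\tau\ge\lambda_*$,*
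$$X_\tau=S_{\lambda_\tau}(G(X_\tau)),\qquad\|G(X_\tau)-M\|\le\lambda_\tau/8,\qquad\|X_\tau\|_*=\tau. \tag{5.1}$$
*For every $\sigma\ge\phi(\tau_*)$, problem $(P_\sigma)$ has a unique solution, which is one of the $X_\tau$. If $\nu=0$, then $X_{\tau_*}=M$.*

*Proof.* Fix $\lambda\ge\lambda_*$ with $\lambda>0$, and run the exact iteration of Theorem 4.4 with $\lambda_t=\max\{2^{-t}\lambda_0,\lambda\}$ for $t\ge1$. Once the threshold is constant, firm nonexpansiveness and Lemma 4.3 give
$$\|X_{t+1}-X_t\|_F\le\tfrac14\|X_t-X_{t-1}\|_F.$$
The limit $X(\lambda)$ is a fixed point of $S_\lambda\circ G$, and hence minimizes
$$\tfrac1{2p}\|P_\Omega(X-B)\|_F^2+\lambda\|X\|_*. \tag{5.2}$$
The matrix $E=(G(X(\lambda))-M)/\lambda$ has norm at most $1/8$. By (4.5), it lies within $N^{-10}$ of a model matrix. Thus $X(\lambda)$ is regular and has rank at most $r$.

Any other minimizer $X'$ has the same entries on $\Omega$, and so has the same subgradient
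$$W_\lambda=P_\Omega(B-X(\lambda))/(p\lambda)=\operatorname{clip}(M/\lambda+E).$$
The equality $\langle W_\lambda,X'\rangle=\|X'\|_*$ confines the singular vectors of $X'$ to those of $W_\lambda$ with singular value one. By (4.4), $X'$ is regular. The difference $\Delta=X'-X(\lambda)$ vanishes on $\Omega$, so $\mathcal H(\Delta)=-\Delta$, and Lemma 4.3 gives $\Delta=0$.

If $\nu=0$, set $X(0)=M$. The path $X(\lambda)$ is continuous on $[\lambda_*,\infty)$. This follows from uniqueness when $\lambda>0$, and from $\|X(\lambda)-M\|\le9\lambda/8$ at zero. The path vanishes for large $\lambda$. With $\tau_*:=\|X(\lambda_*)\|_*$, each $\tau\in[0,\tau_*]$ therefore equals $\|X(\lambda)\|_*$ for some $\lambda=\lambda_\tau$. If $\lambda>0$, the solutions of $(L_\tau)$ are exactly the minimizers of (5.2), which proves uniqueness and (5.1).

If $\lambda=0$, then $M$ solves $(L_\tau)$ and satisfies (5.1). Let $W$ be a limit point of $W_\lambda$ as $\lambda\downarrow0$. It is supported on $\Omega$, and
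$$\|W\|\le1,\qquad s_{r+1}(W)\le1/8,\qquad\langle W,M\rangle=\|M\|_*.$$
Its singular spaces for the value one are thus those of $M$. Any solution $X'$ has $\langle W,X'\rangle=\|M\|_*\ge\|X'\|_*$, so its dilation has range in that of $U$. It is regular, and equals $M$ as before.

By Weyl's inequality, $\tau_*\ge\|M\|_*-\frac98r\lambda_*$. For the second part of (1.1), let $D=M-X(\lambda_*)$. Then $\|D\|_*\le\frac94r\lambda_*$ and $\|P_\Omega(Z+D)\|\le p\lambda_*$. Also $\|P_\Omega(Z)\|\le p\lambda_*/8$, by (2.3) applied to $\mathcal H'(K_0)$. Hence
$$\phi(\tau_*)^2-\|P_\Omega(Z)\|_F^2=\langle P_\Omega(Z)+P_\Omega(Z+D),D\rangle\le3pr\lambda_*^2 .$$

Finally, if $\sigma\ge\phi(\tau_*)$, the optimal value $\tau_\sigma$ of $(P_\sigma)$ is at most $\tau_*$. By continuity of $\phi$, each solution of $(P_\sigma)$ solves $(L_{\tau_\sigma})$. ∎

## 6. Root finding with low-rank projections

**6.1. The subproblem.** We allow the SVD in Algorithm 1 a backward error. That is, $Y_t$ may be any matrix with
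$$\|Y_t-G(X_{t-1})\|_F\le N^{-20}2^{-t}\lambda_0. \tag{6.1}$$

THEOREM 6.1. *Let $0<\tau\le\tau_*$. Under (6.1), all iterates of Algorithm 1 are feasible for $(L_\tau)$ and have rank at most $r$. Moreover, for all $t\ge1$,*
$$s_{r+1}(Y_t)\le\lambda_{t-1}/16,\qquad\|X_t-X_\tau\|_F\le4\sqrt r\,\lambda_02^{-t}.$$

*Proof.* Feasibility holds by construction. Let $\psi(x)=\sum_{i\le r}\max\{s_i(M)-x,0\}$, which is strictly decreasing wherever it is positive. If $\|Y-M\|\le\lambda/8$, Weyl's inequality gives
$$\psi(9\lambda/8)\le\|S_\lambda(Y)\|_*\le\psi(7\lambda/8).$$
Comparing with (5.1), we obtain for such $Y$ and $\lambda$ that
$$\|S_\lambda(Y)\|_*\le\tau\ \Rightarrow\ \lambda\ge\tfrac79\lambda_\tau,\qquad\quad\|S_\lambda(Y)\|_*=\tau\ \Rightarrow\ \lambda\le\tfrac97\lambda_\tau. \tag{6.2}$$

We claim that the thresholds are admissible and at least $\frac79\lambda_\tau$. For $t=0$, apply (6.2) to $X_0=S_{\lambda_0}(M)$. If the claim holds up to $t-1$, then $\lambda_{t-1}/2\ge\lambda_*/4$ is an admissible next threshold. Theorem 4.4 for this continuation gives $\|Y_t-M\|\le\lambda_{t-1}/16\le\lambda_t/8$. The claim at time $t$ now follows from (6.2), as do the bounds on $s_{r+1}(Y_t)$ and on the rank.

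As long as every step has halved the threshold, we have $\lambda_t=2^{-t}\lambda_0$ and
$$\|X_t-X_\tau\|_F\le\sqrt{2r}\cdot\tfrac98(\lambda_t+\lambda_\tau)\le4\sqrt r\,\lambda_t .$$
If instead $\lambda_t>\lambda_{t-1}/2$, then $\|X_t\|_*=\tau$, and $X_t$ is the projection of $Y_t$ onto the feasible set. By (6.2),
$$\lambda_{t+1}\ge\tfrac79\lambda_\tau>\tfrac9{14}\lambda_\tau\ge\lambda_t/2,$$
so all later steps are projections too. By (5.1), $X_\tau$ is the projection of $G(X_\tau)$. Projections are firmly nonexpansive, and Lemma 4.3 gives
$$\|X_t-X_\tau\|_F\le\tfrac14\|X_{t-1}-X_\tau\|_F+N^{-20}2^{-t}\lambda_0 .$$
This preserves the stated bound. ∎

**6.2. The Newton iteration.** We use the variant of the Newton step in [3] that is based on a dual lower bound. This variant and the counting argument below are due to Aravkin et al. [2].

Let $b=P_\Omega(B)$, fix $0<\epsilon\le\|b\|_F$, and start from $\tau_0=0$, for which $X=0$. At step $k$, use Algorithm 1 to find a feasible $X$ with
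$$\|X-X_{\tau_k}\|_F\le\frac{\epsilon^2}{8(\|b\|_F+\tau_k)} .$$
Let $R=P_\Omega(B-X)$, and stop if $\|R\|_F\le\sigma+\epsilon$. Otherwise set
$$y_k=R/\|R\|_F,\qquad\tau_{k+1}=(\langle b,y_k\rangle-\sigma)/\|y_k\|.$$

COROLLARY 6.2. *Let $\sigma\ge\phi(\tau_*)$, and let $\tau_\sigma$ be the optimal value of $(P_\sigma)$. The iteration returns an $X$ with $\|X\|_*\le\tau_\sigma$ and $\|P_\Omega(X-B)\|_F\le\sigma+\epsilon$. All of its iterates have rank at most $r$, and the total number of steps of Algorithm 1 is*
$$O\big(\log^2\big(2(\|b\|_F+r\lambda_0)/\epsilon\big)\big).$$

*Proof.* The affine function $\langle b,y_k\rangle-\tau\|y_k\|-\sigma$ is a minorant of $f=\phi-\sigma$. Hence $\tau_k\le\tau_\sigma\le\tau_*\le r\lambda_0$, and Theorem 6.1 applies to every subproblem.

Let $l_k$ be the value of the minorant at $\tau_k$, and put $u_k=\|y_k\|\le1$. With the exact residual in place of $R$, the minorant would be tight at $\tau_k$. The prescribed accuracy therefore gives $l_k\ge f(\tau_k)-\epsilon/4$ and $f(\tau_k)\ge7\epsilon/8$ at every step that does not stop. Thus $l_k\ge\epsilon/2$ and $f(\tau_k)\le\frac32l_k$.

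Evaluating the next minorant at $\tau_k$ gives $l_{k+1}/l_k+u_{k+1}/u_k\le3/2$, so $l_{k+1}u_{k+1}\le\frac9{16}l_ku_k$. Since $l_k/u_k=\tau_{k+1}-\tau_k\le r\lambda_0$,
$$\epsilon^2/4\le l_k^2\le(9/16)^k\,\|b\|_F\,r\lambda_0 .$$
This bounds the number of Newton steps, and Theorem 6.1 bounds the work in each. ∎

**6.3. Practical aspects.** The matrix $G(X_{t-1})$ is the sum of a sparse matrix and one of rank at most $r$. It can be stored, and multiplied by a vector, at cost $O(|\Omega|+Nr)$. When $r$ is known, the spectral gap in Theorem 6.1 allows subspace iteration to meet (6.1).

LEMMA 6.3. *Suppose that $s_{r+1}(Y)\le\lambda/4$, and let $V$ hold $r$ leading right singular vectors of $Y$. Let $R\in\mathbb R^{n_2\times r}$ have $\gamma:=\|R\|\,\|(V^TR)^{-1}\|<\infty$, and let $\Pi$ project onto the range of $(YY^T)^jYR$. Then there is a $Y'$ with $\|Y'-Y\|_F\le Cr\gamma4^{-j}\lambda$ whose singular triplets above $\lambda$ are those of $\Pi Y$.*

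*Proof.* Split $Y=Y_1+Y_2$, where $Y_1$ has the singular values $s_i\ge\lambda/2$, with left singular vectors $u_i$ and range projector $P$. Column $i$ of $(YY^T)^jYR(V^TR)^{-1}$ shows that $s_i\|(I-\Pi)u_i\|\le\gamma4^{-j}\lambda$.

With $\zeta=\sqrt r\gamma4^{-j}\lambda$, it follows that $\Pi Y$ is within Frobenius distance $2\zeta$ of $Y_1+(I-P)\Pi Y_2$. The second summand has norm at most $\lambda/2$, and its row and column spaces are orthogonal to those of $Y_1$. Hence
$$\|S_{\lambda/2}(\Pi Y)-S_{\lambda/2}(Y)\|_F\le2\zeta. \tag{6.3}$$

For real $\theta,\theta'$ with $|\theta'|>\lambda$, we have $|\theta-\theta'|\le3|S_{\lambda/2}(\theta)-S_{\lambda/2}(\theta')|$. Applied to the dilations, this shows that each singular triplet of $\Pi Y$ above $\lambda$ has residual at most $C\zeta$ as a triplet of $Y$.

Let $Y_+$ be the sum of these triplets, and let $Y_\perp$ be the compression of $Y$ to the complements of the row and column spaces of $Y_+$. Then $\|Y-Y_+-Y_\perp\|_F\le C\sqrt r\zeta$. By (6.3) and $S_\lambda=S_{\lambda/2}\circ S_{\lambda/2}$, this implies $\|S_\lambda(Y_\perp)\|_F\le C\sqrt r\zeta$. Take $Y'=Y_++Y_\perp-S_\lambda(Y_\perp)$. ∎

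At step $t$, apply the lemma to $G(X_{t-1})$ with $\lambda=\lambda_{t-1}/2$ and a fresh Gaussian $R$. The proof of Theorem 6.1 shows that $\lambda\le\lambda_0$. The bound $\Pr(\|(V^TR)^{-1}\|>x)\le C\sqrt r/x$ of [21] gives $\gamma\le(2^tN)^C$, except with probability $2^{-t}N^{-10}$. Thus $j=O(t+\log N)$ suffices for (6.1).

We work in real arithmetic and count a dense SVD of size $r\times n_2$ as $O(Nr^2)$ operations. With an additional failure probability of at most $N^{-10}$, $T$ steps of Algorithm 1 then take
$$O\big(r(|\Omega|+Nr)\,T(T+\log N)\big)$$
operations and $O(|\Omega|+Nr)$ storage.

## 7. Future work

The main question left open is whether the term $\mu^2r^4$ can be removed from the sample size. This would follow from a version of Corollary 2.3 that tolerates the fluctuations of the coefficients without covering them. We have not tried to minimize the power of the logarithm. Our analysis also uses the fixed step length $1/p$, and does not cover the spectral step lengths and line search used in [3].
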